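\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,float}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\ind}{\mathbb I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dtot}{d_{\mathrm{tot}}}
\newcommand{\Upre}{U_{\mathrm{pre}}}
\newcommand{\Urea}{U_{\mathrm{rea}}}
\newcommand{\href}{h^{\mathrm{ref}}}

\title{The Minimax Regret of Bandit Convex Optimization\\ with Action-Dependent Delays}
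\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the minimax regret of bandit convex optimization when the adversary may decide how long to withhold each observation after seeing the action that produced it. Dependence on the current action raises the price of delay by a polynomial factor in the dimension. Dependence on the past alone does not raise it.

For bounded Lipschitz losses on the $k$-dimensional unit ball, horizon $T$ and total delay $\dtot$, the minimax regret is
\[
\widetilde\Theta\Big(\min\{\sqrt k\,T^{3/4},\,k^{3/2}\sqrt T\}+\min\{k^{1/6}(T\dtot)^{1/3},\,\sqrt{k\,\dtot}\}\Big)
\]
whenever this is below $T$. The lower bound holds even if the losses and the maps from actions to delays are fixed in advance. The upper bound holds with high probability against fully adaptive adversaries, for a polynomial-time algorithm that knows neither $T$ nor $\dtot$. If each delay is chosen before the current action is seen, the second term becomes $\sqrt{\dtot}$, which is again optimal.
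\end{abstract}

\section{Introduction}

In bandit convex optimization (BCO), a player picks a point of a convex set in each of $T$ rounds, pays the value of an unknown convex loss at that point, and observes only this value. Gradient descent with one-point estimates has regret $O(\sqrt k\,T^{3/4})$ in dimension $k$ \citep{flaxman}, and a recent online Newton method has regret $\widetilde O(k^{3/2}\sqrt T)$ \citep{bjlr}.

Suppose now that the value from round $t$ arrives $d_t$ rounds late. \citet{rar} proved the bound $O(\sqrt k\,T^{3/4}+\sqrt{\dtot})$, where $\dtot=\sum_td_t$, so delay costs the same as it does with gradient feedback. Their losses and delays are fixed before the game. In many systems, however, the action causes the delay. A sender that raises its rate lengthens the queue through which its acknowledgment must pass, and a strategic user can hold back an unfavorable report. The observations that have arrived are then a biased sample. The first open direction listed by \citet{rar} is to handle losses and delays that depend on the interaction.

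We settle this question by finding the minimax regret in all three parameters. The answer depends on when the delay is chosen. We call delays \emph{predictable} if $d_t$ may depend on everything before round $t$, and \emph{reactive} if it may also depend on the action of round $t$ and on later events. Our contributions are the following.

\begin{enumerate}[leftmargin=0.6cm]
\item \textbf{The price of reactive delays (Section~\ref{sec:lower}).} Every algorithm pays
\[
\widetilde\Omega\big(\min\{T,\;k^{1/6}(T\dtot)^{1/3},\;\sqrt{k\,\dtot}\}\big).
\]
A term of order $(T\dtot)^{1/3}$ appears in the bound of \citet{bistritz}, and \citet{rar} removed it for oblivious delays. For reactive delays it is necessary in high dimension.

\item \textbf{A matching algorithm (Section~\ref{sec:upper}).} A Newton method that caps the number of observations it waits for attains the rate in the abstract in every regime. The guarantee is for the realized regret, with high probability, against adaptive losses.

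\item \textbf{Predictable delays (Sections~\ref{sec:upper}--\ref{sec:lower}).} With a different tuning, the same algorithm has delay term $\widetilde O(\sqrt{\dtot})$, and the resulting bound is also tight. Thus, for $T\ge k^4$, an average delay of $k^3$ is free up to logarithmic factors if delays are predictable, while only $k^2$ is free if they are reactive.

\item \textbf{Control of adversarially selected estimates (Section~\ref{sec:surrogates}).} One concentration inequality for quadratic forms handles the gradient estimates, the Hessian estimates and the restart test together, uniformly over the set of withheld observations.
\end{enumerate}

\paragraph{Related work.}
Our algorithm is built on that of \citet{bjlr}, which continues work of \citet{ble} and \citet{fokkema}. The estimators, the surrogate inequality in Lemma~\ref{lem:surrogate}(b), and the idea of restarting once the regret is certified to be negative come from these papers, none of which considers delays. Comparing a delayed iterate with an undelayed one is standard \citep{joulani16,mania,rar}. Limits on the number of tracked rounds are studied as a constraint by \citet{capacity}; here the player imposes such a limit on itself.

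Delayed BCO was studied by \citet{heliou}, \citet{bistritz}, \citet{wan} and \citet{rar}; see Table~\ref{tab:summary}. The pooling reduction of \citet{joulani13} multiplies a square-root regret bound by the square root of the number of copies it runs. Applied to a Newton method, it therefore puts $k^{3/2}$ in front of the delay term. Delays that depend on the arm or its reward have been studied for finitely many arms \citep{lancewicki,vdh}. The closest phenomenon to our lower bound that we know of is due to \citet{szm}, who show that loss-dependent delays in stochastic linear bandits carry a factor $\sqrt k$.

Our hard losses combine the sequence of hidden directions of \citet{nemirovski} with a wall that conceals the minimizer. Related walls appear in \citet{risteski}, \citet{bjlls} and \citet{bls}. Without delays, \citet{rh} proved lower bounds of order $\sqrt k\,T^{3/4}$ for $k^2\le T\le k^{10/3}$ and $k^{4/3}\sqrt T$ beyond that. \citet{hezhang} report a high-probability lower bound of order $k^{3/2}\sqrt T/\log k$ for $T\ge k^{10}$, which they credit to mt0-svg. We need the delay-free term in expectation at every horizon, so we derive it from the same construction.

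\begin{table}[t]
\centering
\caption{Regret on the unit ball, ignoring logarithmic factors. Here $U_0=\min\{\sqrt k\,T^{3/4},k^{3/2}\sqrt T\}$. The last two rows have matching lower bounds whenever they are below $T$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Source}&\textbf{Delays}&\textbf{Regret}\\\hline
\citet{bistritz}&oblivious&$k\,T^{3/4}+\sqrt k\,(T\dtot)^{1/3}$\\\hline
\citet{wan}&oblivious&$\sqrt k\,T^{3/4}+\sqrt{T\max_td_t}$\\\hline
\citet{rar}&oblivious&$\sqrt k\,T^{3/4}+\sqrt{\dtot}$\\\hline
This paper&predictable&$U_0+\sqrt{\dtot}$\\\hline
This paper&reactive&$U_0+\min\{k^{1/6}(T\dtot)^{1/3},\sqrt{k\,\dtot}\}$\\\hline
\end{tabular}
\end{table}

\section{Problem Setting}

The game is given in Figure~\ref{fig:game}. The player's regret is $R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\cK}\sum_{t=1}^Tf_t(x)$. The \emph{backlog} $\sigma_t=|\{s<t:s+d_s\ge t\}|$ is known to the player at the start of round $t$, and $\sum_t\sigma_t=\dtot$.

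\begin{figure}[H]
\centering
\fbox{\parbox{0.95\textwidth}{
\textbf{Bandit Convex Optimization with Adaptive Delays}\\[3pt]
For each round $t=1,\dots,T$:
\begin{enumerate}[noitemsep,topsep=2pt]
\item The adversary selects $f_t:\cK\to[0,1]$, knowing the past.
\item The player predicts $x_t\in\cK$ and incurs $f_t(x_t)$.
\item The adversary sees $x_t$ and reveals $(s,f_s(x_s))$ for any set of rounds $s\le t$ not yet revealed. These rounds have delay $d_s=t-s$. In round $T$ it reveals all that remain.
\end{enumerate}}}
\caption{The protocol.}
\label{fig:game}
\end{figure}

\paragraph{Regularity assumptions.} Let $\B$ be the Euclidean unit ball of $\R^k$.
\begin{assumption}
The domain $\cK$ is compact and convex, with $r\B\subseteq\cK\subseteq\B$ for a known $r>0$.
\end{assumption}
\begin{assumption}
Every $f_t:\cK\to[0,1]$ is convex and $1$-Lipschitz.
\end{assumption}

\paragraph{Delay models.} Let $\cF_t$ be generated by everything that precedes the player's random draw in round $t$, including $f_t$ and the adversary's random bits. Write $\E_t=\E[\,\cdot\mid\cF_t]$.
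\begin{definition}
Delays are \emph{predictable} if each $d_t$ is $\cF_t$-measurable. Without this restriction they are \emph{reactive}. A reactive adversary is \emph{scripted} if it fixes all losses $f_t$ and functions $d_t(\cdot):\cK\to\{0,\dots,T-t\}$ before the game and uses the delays $d_t(x_t)$.
\end{definition}

For an integer delay budget $D\ge0$, define
\begin{equation}\label{eq:rates}
\begin{gathered}
U_0=\min\{\sqrt k\,T^{3/4},\,k^{3/2}\sqrt T\},\qquad \Upre(T,D)=U_0+\sqrt D,\\
\Urea(T,D)=U_0+\min\{k^{1/6}(TD)^{1/3},\,\sqrt{kD}\}.
\end{gathered}
\end{equation}

\paragraph{Notation.} We write $\|x\|_M^2=x^\top Mx$, also for indefinite $M$, and $\|M\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between lines. We set $L=\ln(ekT)$ and, for a confidence level $\delta\in(0,1]$, $\ell=\ln(ekT/\delta)$. An event is \emph{likely} if it fails with probability at most $e^{-10\ell}$.

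\section{Quadratic Surrogates with Missing Observations}\label{sec:surrogates}

This section turns one loss value into a quadratic model of the loss, and then bounds the error caused by leaving some of these models out. Proofs are in Appendix~\ref{app:surrogates}.

\subsection{Extension and Gaussian Smoothing}

Gaussian samples can leave $\cK$, so we first extend the losses, following \citet{fokkema}. Let $\pi(x)=\min\{a\ge1:x\in a\cK\}$ and
\begin{equation}\label{eq:ext}
\phi_t(x)=\tfrac r4\big[\pi(x)f_t\big(x/\pi(x)\big)+\pi(x)-1\big].
\end{equation}
Playing $x/\pi(x)$ reveals $\phi_t(x)$.

\begin{lemma}\label{lem:ext}
The function $\phi_t$ is convex and $1$-Lipschitz on $\R^k$, equals $\frac r4f_t$ on $\cK$, and satisfies $\frac r4f_t(x/\pi(x))\le\phi_t(x)\le1+\|x\|$.
\end{lemma}

Given a mean $\mu$ and a precision matrix $P\succ0$, draw $z\sim\mathcal N(0,I)$ and put
\begin{equation}\label{eq:est}
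X=\mu+P^{-1/2}z,\quad Y=\phi(X),\quad \hat g=YP^{1/2}z,\quad \hat H=YP^{1/2}(zz^\top-I)P^{1/2}.
\end{equation}

\begin{lemma}\label{lem:surrogate}
Let $\phi$ be convex and $1$-Lipschitz. Put $F=\E Y$, $g=\E\hat g$, $H=\E\hat H$ and $b=\|P^{-1}\|^{1/2}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\|g\|_{P^{-1}}\le b$, \ $0\preceq H\preceq bP$, \ $\tr(P^{-1}H)\le b\sqrt k$, \ and \ $\|H\|\le\|P\|^{1/2}$.
\item For all $x,v\in\R^k$ and $\alpha\in(0,1]$ with $\|v\|_P\le\alpha$,
\[
F-\phi(x)\le-\ip{g+Hv}{x-\mu}+2\tr(P^{-1}H)+\big(2\|x-\mu\|+4b\sqrt k\big)e^{-1/(4\alpha^2)}.
\]
\end{enumerate}
\end{lemma}

Part (b) is a form of the regret-switching lemma of \citet{bjlr}. We include a short proof.

\subsection{Sums over Outstanding Rounds}

In coordinates where $P=I$, a bounded observation $Y$ gives an estimate of size about $1$ in each direction, while its mean has size only $b\ll1$. If $m$ estimates are withheld without looking at them, their sum has norm about $bm+\sqrt{km}$. If they are selected after the fact, the norm can be of order $m$. This factor $1/b$ is what separates the two delay models. The next lemma gives both bounds, in norms that may grow during the game.

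\begin{lemma}\label{lem:conc}
Let $N_1\le N_2\le\dots\le N_{T+1}\le10T\,N_1$ be Euclidean norms on $\R^{k+1}$, with $N_1$ deterministic and $N_s$ $\cF_s$-measurable. Let $Q_s=Y_sZ_s$, where the scalar $Y_s$ and the quadratic form $Z_s$ are $\cF_{s+1}$-measurable and satisfy
\[
\E_s\big[Y_s^2\,\ind(|Y_s|>1)\big]\le e^{-12\ell},\qquad \E_s\exp\big(|Z_s(w)|/N_s(w)^2\big)\le2\quad\text{for all }w\ne0.
\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $\iota_s\in\{0,1\}$ be $\cF_s$-measurable and $m_t=\sum_{s<t}\iota_s$. It is likely that for all $t$ and $w$,
\[
\Big|\sum_{s<t}\iota_s\big(Q_s(w)-\E_sQ_s(w)\big)\Big|\le C\ell\big(\sqrt{km_t}+k\big)N_t(w)^2.
\]
\item It is likely that for all $t$, all $S\subseteq\{1,\dots,t-1\}$ and all $w$,
\[
\Big|\sum_{s\in S}Q_s(w)\Big|\le C\ell\big(|S|+k\big)N_t(w)^2.
\]
\end{enumerate}
\end{lemma}

\section{Algorithm and Main Results}

\subsection{Upper Bounds via a Capped Newton Method}\label{sec:upper}

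Fix $T$, $D$ and $\delta$. Let $U=\Urea(T,D)$ for reactive delays and $U=\Upre(T,D)$ for predictable delays. We assume $U\le T$, since otherwise every algorithm has regret at most $U$. For a large absolute constant $A$, set
\begin{equation}\label{eq:params}
\theta=\min\Big\{k,\frac{\sqrt k\,T}{U}\Big\},\quad \eta=\frac{\theta^2}{U},\quad \rho=A\ell^{3/2}\theta,\quad \lambda=\frac1{\rho\sqrt{A\ell}},\quad \bar\sigma=\frac U{\kappa\theta},
\end{equation}
where $\kappa=1$ for reactive delays and $\kappa=1/\theta$ for predictable delays.

The algorithm runs in epochs. At the start of round $t$, let $E_t$ be the set of rounds it has tracked in the current epoch. Let $O_t\subseteq E_t$ contain those whose feedback is still outstanding. Each $s\in E_t$ has estimates $\hat g_s,\hat H_s$ given by \eqref{eq:est} for $(\phi_s,\mu_s,P_s)$, and a surrogate
\[
\hat q_s(x)=\ip{\hat g_s}{x-\mu_s}+\tfrac\lambda2\|x-\mu_s\|_{\hat H_s}^2 .
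\]
From the observations that have arrived, the algorithm forms
\[
J_t(x)=\tfrac{\rho^2}2\|x\|^2+\eta\sum_{s\in E_t\setminus O_t}\hat q_s(x),\qquad
W_t(x)=\rho^2(1+\|x\|^2)+\eta\lambda\sum_{s\in E_t\setminus O_t}\|x-\mu_s\|_{\hat H_s}^2 .
\]

\begin{algorithm}[H]
\caption{Capped Newton}\label{alg:main}
Start an epoch with no tracked rounds. \textbf{For} round $t=1,2,\dots$:
\begin{enumerate}[leftmargin=0.5cm,rightmargin=0.8cm,noitemsep]
\item Let $P_t=\nabla^2J_t$ and, if $P_t\succ0$, let $\mu_t=\arg\min_{\R^k}J_t$.
\item \emph{Restart test.} If $P_t\not\succ0$ or $W_t(\mu_t)>16\rho^2$, forget all tracked rounds and start a new epoch, so that $\mu_t=0$ and $P_t=\rho^2I$.
\item \emph{Cap.} If $|O_t|\ge\bar\sigma$, predict $0$ and do not track round $t$. Otherwise draw $z_t\sim\mathcal N(0,I)$, set $X_t=\mu_t+P_t^{-1/2}z_t$, predict $X_t/\pi(X_t)$ and track round $t$.
\item For each tracked round $s$ whose feedback arrives, compute $Y_s=\phi_s(X_s)$, $\hat g_s$ and $\hat H_s$.
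\end{enumerate}
\end{algorithm}

The amortized cost of a round is $O(k^3)$ arithmetic operations and one evaluation of $\pi$.

\begin{theorem}[Regret of Algorithm~\ref{alg:main}]\label{thm:upper}
In either delay model, if $\dtot\le D$, then with probability at least $1-\delta$,
\[
R_T\le C\ell^3\,U/r .
\]
\end{theorem}

Two choices produce the delay term. First, the initial standard deviation $1/\rho$ is of order $1/\theta$ up to logarithms, which is much smaller than the domain allows. Withheld estimates move the mean by about $\eta\kappa\sigma_t$ standard deviations, and each standard deviation costs at most about $1/\theta$ in loss. Balancing the total $\eta\kappa D/\theta$ against the learning term $\theta^2/\eta$ gives $\sqrt{\kappa\theta D}$. Second, a short burst of withheld values could corrupt the precision matrix. The cap prevents this, and it is active in at most $D/\bar\sigma\le U$ rounds.

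\begin{corollary}\label{cor:anytime}
For each delay model, there is an algorithm that knows neither $T$ nor $\dtot$ and, with probability at least $1-\delta$, has regret at most $C\ell^4\,\Urea(T,\dtot)/r$ or $C\ell^4\,\Upre(T,\dtot)/r$, respectively. Here $\dtot$ is the realized total delay.
\end{corollary}

Both results are proved in Appendix~\ref{app:upper}.

\subsection{Lower Bounds via Late Outliers}\label{sec:lower}

Let $\cK=\B$. Fix a large absolute constant $C_0$ and put $k'=\lfloor k/(C_0L)\rfloor$.

\begin{theorem}[Reactive delays]\label{thm:lower}
Suppose that $k'\ge1$ and that
\[
V:=\min\big\{T,\;k'^{\,1/6}(TD)^{1/3},\;\sqrt{k'D}\big\}\ge C_0L\sqrt{k'}.
\]
There is a distribution over scripted adversaries, each with $\sum_t\max_xd_t(x)\le D$, against which every algorithm has $\E R_T\ge cV$.
\end{theorem}

The adversary plays $n\le k'$ phases. In each phase it hides one random direction inside a ball of radius about $n^{-1/2}$. Outside this ball the player sees only a cone, although the true loss has a narrow valley leading to the comparator. The hidden direction changes an observation by only about $(nk')^{-1/2}$. The adversary adds uniform noise and withholds, until the phase ends, the values that fall near either end of the noise range. The values that arrive on time are then independent of the hidden direction. Delaying a fraction $(nk')^{-1/2}$ of the observations thus has the effect of delaying all of them.

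The same losses, together with two elementary instances, give the remaining terms.

\begin{theorem}[Oblivious adversaries]\label{thm:oblivious}
(a) There is a distribution over loss sequences for which, without delays, every algorithm has $\E R_T\ge cL^{-3/2}\min\{T,U_0\}$. (b) There is a distribution over loss sequences, and a fixed delay sequence with $\dtot\le D$, for which every algorithm has $\E R_T\ge\frac12\min\{T,\sqrt D\}$.
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor:minimax}
For all $k,T\ge1$ and $D\ge0$, the minimax expected regret on $\B$ against adversaries with $\dtot\le D$ lies between $cL^{-3}\min\{T,U\}$ and $CL^3\min\{T,U\}$. Here $U=\Urea(T,D)$ for reactive delays and $U=\Upre(T,D)$ for predictable delays.
\end{corollary}

For example, take $T=k^6$ and $D=k^{10}$. The bound $\sqrt k\,T^{3/4}+\sqrt D$ of \citet{rar} is of order $k^5$, while reactive delays force regret $\widetilde\Omega(k^{11/2})$. Their guarantee therefore cannot be extended to reactive delays by any algorithm. The proofs are in Appendix~\ref{app:lower}.

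\section{Discussion and Future Work}

With bandit feedback, the cost of delay depends on whether the adversary sees the player's exploration before choosing the delay. If it does not, the cost is $\sqrt{\dtot}$, however adaptive the adversary is in other respects. If it does, the cost grows with the horizon until it reaches $\sqrt{k\,\dtot}$. Pre-committed delay functions already cause this much harm.

Several questions remain. Our bounds match only up to logarithmic factors, and on general domains the upper bound has a factor $1/r$ that may be avoidable. The reactive tuning is valid in both models, but obtaining $\sqrt{\dtot}$ requires knowing that delays are predictable; it would be useful to adapt to this. Finally, we have not determined the price of reactive delays for strongly convex losses, or for bounded losses that are not Lipschitz.

\appendix

\section{General Facts}

\begin{fact}[Bernstein's inequality]\label{fact:bernstein}
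Let $\xi_s$ be $\cF_{s+1}$-measurable with $\E_se^{|\xi_s|}\le2$. Let $\iota_s\in\{0,1\}$ be $\cF_s$-measurable with $\sum_s\iota_s\le m$. For every $y>0$,
\[
\PP\Big(\Big|\sum_s\iota_s(\xi_s-\E_s\xi_s)\Big|>C(\sqrt{my}+y)\Big)\le2e^{-y}.
\]
\end{fact}
\begin{proof}
For $|\alpha|\le c$ we have $\E_se^{\alpha(\xi_s-\E_s\xi_s)}\le e^{C\alpha^2}$ \citep[Proposition 2.7.1]{vershynin}. Hence the exponential moment of the sum is at most $e^{C\alpha^2m}$. Apply Markov's inequality and optimize over $\alpha$.
\end{proof}

We identify a quadratic function $J$ on $\R^k$ with the quadratic form $J(x,a)=a^2J(x/a)$ on $\R^{k+1}$. If a quadratic form satisfies $|Q|\le\gamma N^2$ for a Euclidean norm $N$, then its symmetric bilinear form satisfies $|Q(w,w')|\le\gamma N(w)N(w')$.

\begin{fact}[Perturbation]\label{fact:perturb}
Let $J,J'$ be quadratic functions with $|J-J'|\le\gamma N^2$ on $\R^{k+1}$, and define $M$ by $\|v\|_M=N(v,0)$. Then $-2\gamma M\preceq\nabla^2J-\nabla^2J'\preceq2\gamma M$. If moreover $\mu$ minimizes $J$ and $\nabla^2J'\succeq M/2$, then the minimizer $\mu'$ of $J'$ satisfies $\|\mu'-\mu\|_M\le4\gamma N(\mu,1)$.
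\end{fact}
\begin{proof}
The first claim follows from $J(v,0)=\frac12\|v\|^2_{\nabla^2J}$. For the second, let $v=\mu-\mu'$ and $Q=J'-J$. Then
\[
\tfrac12\|v\|_M^2\le\ip{\nabla J'(\mu)}{v}=\ip{\nabla Q(\mu)}{v}=2Q\big((\mu,1),(v,0)\big)\le2\gamma N(\mu,1)\|v\|_M.\qedhere
\]
\end{proof}

\section{Quadratic Surrogates: Proofs}\label{app:surrogates}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The function $\Phi(x,a)=af_t(x/a)+a-1$ is jointly convex on $\{a\ge1,\ x\in a\cK\}$, being a perspective plus an affine function. For $x\in a\cK$ and $a'\ge a$, we have $\|x\|\le a$ and so $a|f_t(x/a')-f_t(x/a)|\le a'-a$. Therefore
\[
0\le\Phi(x,a')-\Phi(x,a)\le3(a'-a).
\]
It follows that $\Phi(x,\pi(x))=\min_a\Phi(x,a)$, which is convex in $x$. Since $\Phi$ is $1$-Lipschitz in $x$ and $\pi$ is $1/r$-Lipschitz, this function is $(1+3/r)$-Lipschitz. So $\phi_t$ is $1$-Lipschitz. The other claims follow from $f_t\ge0$, $\pi\ge1$ and $\phi_t(0)\le1$.
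\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
The quantities $g$ and $H$ are the gradient and Hessian of the convex function $\mu\mapsto\E\phi(\mu+P^{-1/2}z)$, so $H\succeq0$. Gaussian integration by parts gives
\[
g=\E\nabla\phi(X),\qquad H=\E\big[\nabla\phi(X)(P^{1/2}z)^\top\big],\qquad \tr(P^{-1}H)=\E\ip{\nabla\phi(X)}{X-\mu}.
\]
Thus $\|g\|\le1$, $v^\top Hv\le\|v\|\|v\|_P$ and $\tr(P^{-1}H)\le\E\|X-\mu\|$. This proves (a).

For (b), let $\zeta=\ip{P^{1/2}v}{z}$ and $G=\ip{\nabla\phi(X)}{X-\mu}-\phi(X)$. The Bregman divergence
\[
\mathcal D_x=\phi(x)-\ip{\nabla\phi(X)}{x-\mu}+G
\]
satisfies $0\le\mathcal D_x\le2\|x-X\|$. In the following sum the terms $\E[\zeta G]$ cancel:
\[
\E[(1+\zeta)\mathcal D_x]+\E[(1-\zeta)\mathcal D_\mu]=\phi(x)+\phi(\mu)-\ip{g+Hv}{x-\mu}+2\tr(P^{-1}H)-2F.
\]
Since $\zeta$ is a centered Gaussian with variance at most $\alpha^2\le1$, we have $\E(\pm\zeta-1)_+^2\le e^{-1/(2\alpha^2)}$. By Cauchy--Schwarz, the left side is at least $-(2\|x-\mu\|+4b\sqrt k)e^{-1/(4\alpha^2)}$. Finally, $\phi(\mu)\le F$ by Jensen's inequality.
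\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Replace $Y_s$ by $Y_s\ind(|Y_s|\le1)$. This changes some $Y_s$ with probability at most $Te^{-12\ell}\le e^{-11\ell}$. By Cauchy--Schwarz it changes $\E_sQ_s(w)$ by at most $2e^{-6\ell}N_s(w)^2$, and the sum of these changes is absorbed in $C$. So we may assume $|Y_s|\le1$.

Let $\mathcal M$ be a $1/(40T)$-net of the $N_1$-unit ball in the norm $N_1$, with $|\mathcal M|\le e^{Ck\ell}$. For $w\in\mathcal M$ put $\xi_s(w)=\frac14Q_s(w)\ind(N_s(w)\le2)$. Then $\E_se^{|\xi_s(w)|}\le2$.

For (a), fix $w\in\mathcal M$, $t$ and $m\le T$, and apply Fact~\ref{fact:bernstein} with $y=Ck\ell$ to the first $m$ indices $s<t$ with $\iota_s=1$. Take a union bound over $w,t,m$. For (b), each fixed $S$ and $w$ satisfy $\E\exp\sum_{s\in S}|\xi_s(w)|\le2^{|S|}$. Apply Markov's inequality and a union bound over $\mathcal M$ and the at most $T^m$ sets of each size $m$. In both cases, with failure probability at most $e^{-11\ell}$, the sum in question is bounded by the claimed coefficient at every $w\in\mathcal M$ with $N_t(w)\le2$. Here we used $N_s\le N_t$ to drop the indicators.

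It remains to pass from the net to all $w$. The sum is a quadratic form $Q$. Let $\beta=\max_{N_t(w)\le1}|Q(w)|$ be attained at $w_*$. Some $w\in\mathcal M$ has $N_t(w-w_*)\le\frac14$, hence $N_t(w)\le\frac54$. Then
\[
|Q(w_*)-Q(w)|\le\beta N_t(w_*-w)N_t(w_*+w)\le\tfrac9{16}\beta,
\]
so $\beta\le\frac{16}7|Q(w)|$.
\end{proof}

\section{Upper Bounds: Proofs}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

We allow the run to be ended at the start of any round $t$ by an $\cF_t$-measurable rule. We use only that at most $T$ rounds are played and that their backlogs sum to at most $D$. Constants $C$ do not depend on $A$, which is chosen last.

\paragraph{Parameters.}
We have
\begin{equation}\label{eq:admissible}
\theta^2kT\le U^2\qquad\text{and}\qquad\kappa\theta D\le U^2.
\end{equation}
Indeed, use $\theta\le k$ when the relevant minimum in \eqref{eq:rates} is attained by its second entry, and $\theta\le\sqrt k\,T/U$ when it is attained by its first. For predictable delays the second inequality is just $D\le U^2$. Together with $U\le T$, this gives
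\begin{equation}\label{eq:small}
\theta\ge\sqrt k,\quad k\le T,\quad \eta k\le1,\quad \eta\sqrt{kT}\le\theta,\quad \eta^2\kappa D\le\theta^3,\quad \eta\kappa\bar\sigma=\theta,\quad\bar\sigma\ge1.
\end{equation}
In particular, the cap ensures $|O_t|\le\lceil\bar\sigma\rceil\le2\bar\sigma$ at all times.

\paragraph{Three objectives.}
Fix an epoch. It starts in round $t_0$ and ends at the start of round $t_1$, either because the test fires or because the run ends. For $t_0\le t\le t_1$, all objects refer to this epoch. For tracked $s$, let $F_s,g_s,H_s,q_s$ be the $\E_s$-expectations of $Y_s,\hat g_s,\hat H_s,\hat q_s$. Besides $J_t$, consider the undelayed and the noiseless objectives
\[
\tilde J_t(x)=\tfrac{\rho^2}2\|x\|^2+\eta\sum_{s\in E_t}\hat q_s(x),\qquad \bar J_t(x)=\tfrac{\rho^2}2\|x\|^2+\eta\sum_{s\in E_t}q_s(x).
\]
Denote their Hessians by $\tilde P_t,\bar P_t$ and their minimizers by $\tilde\mu_t,\bar\mu_t$. All are $\cF_t$-measurable, although the player cannot compute them. We measure errors in the norm
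\[
N_t(x,a)^2=\rho^2(a^2+\|x\|^2)+\eta\lambda\sum_{s\in E_t}\|x-a\mu_s\|_{H_s}^2 .
\]
It is nondecreasing in $t$ because $H_s\succeq0$, and $N_t(v,0)=\|v\|_{\bar P_t}$. Put $n_t=N_t(\bar\mu_t,1)$.

Call a round $s\in[t_0,t_1)$ \emph{regular} if $P_s$ and $\tilde P_s$ lie between $\frac12\bar P_s$ and $2\bar P_s$, and $N_s(y,1)\le5\rho$ for each $y\in\{\mu_s,\tilde\mu_s,\bar\mu_s\}$. This condition is $\cF_s$-measurable and holds at $t_0$. Let $t_*$ be the first irregular round, or $t_1$ if there is none.

\paragraph{Part 1 (Regular rounds).}
Let $s<t_*$ be tracked. Then $\|\mu_s\|\le5$ and $\|P_s^{-1}\|^{1/2}\le\sqrt2/\rho$. For $w=(x,a)$ put $u_s(w)=P_s^{1/2}(x-a\mu_s)$. By the triangle inequality,
\begin{equation}\label{eq:whiten}
|a|\le N_s(w)/\rho,\qquad \|u_s(w)\|\le\sqrt2\big(N_s(w)+|a|N_s(\mu_s,1)\big)\le9N_s(w).
\end{equation}
Define three quadratic forms in $w$:
\[
\hat l_s=Y_s\,a\ip{z_s}{u_s(w)},\qquad \hat c_s=\tfrac\lambda2Y_s\big(\ip{z_s}{u_s(w)}^2-\|u_s(w)\|^2\big),\qquad \hat m_s=a^2\big(Y_s-\hat q_s(\tilde\mu_s)\big).
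\]
Then $\hat q_s=\hat l_s+\hat c_s$. Write $l_s,c_s,m_s$ for their $\E_s$-expectations. By \eqref{eq:whiten} and $\lambda\le1/\rho$, each of the three forms is $Y_s$ times a form $Z$ with $\E_s\exp\big(\rho|Z(w)|/(CN_s(w)^2)\big)\le2$. For $\hat m_s$ this uses $\|u_s(\tilde\mu_s,1)\|\le45\rho$. Also $0\le Y_s\le6+\sqrt2\|z_s\|/\rho$ and $\rho\ge A\ell^{3/2}\sqrt k$. So $Y_s/7$ meets the tail condition of Lemma~\ref{lem:conc} when $A$ is large. Lemma~\ref{lem:surrogate}(a) and \eqref{eq:whiten} give
\begin{equation}\label{eq:means}
|l_s|+|c_s|\le CN_s^2/\rho^2 .
\end{equation}

Next, $\|H_s\|\le(2\|\bar P_s\|)^{1/2}$ and $\eta\lambda\le1$, so $\|\bar P_{s+1}\|^{1/2}\le\|\bar P_s\|^{1/2}+1$. Hence for $t\le t_*$,
\begin{equation}\label{eq:growth}
\|\bar P_t\|^{1/2}\le\rho+T,\qquad N_t(w)^2\le\big(\rho^2+26\sqrt2\,T(\rho+T)\big)\|w\|^2\le\big(10T\rho\|w\|\big)^2 .
\end{equation}
By \eqref{eq:means} and Fact~\ref{fact:perturb}, one round multiplies $N_s$ by at most $1+C/\rho^2$ and moves $\bar\mu_s$ by at most $Cn_s/\rho^2$ in the $\bar P_s$-norm. An untracked round changes neither. As $n_s\le5\rho$ in regular rounds and $n_{t_0}=\rho$,
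\begin{equation}\label{eq:overshoot}
n_t\le6\rho\qquad\text{for all }t\le t_*.
\end{equation}

\paragraph{Part 2 (Noise and missing observations).}
Apply Lemma~\ref{lem:conc} to each of the three families, multiplied by $\rho/C$. In rounds that are untracked or outside $[t_0,t_*)$, set the forms to zero and keep the norm fixed. Part (a) of the lemma and \eqref{eq:small} give, for all $t\le t_*$ and $Q\in\{l,c,m\}$,
\begin{equation}\label{eq:noise}
\eta\Big|\sum_{s\in E_t}(\hat Q_s-Q_s)\Big|\le\frac{C\ell\eta\sqrt{kT}}\rho N_t^2\le\frac CAN_t^2 .
\end{equation}
For $Q\in\{l,c\}$ we also claim that
\begin{equation}\label{eq:pending}
\eta\Big|\sum_{s\in O_t}\hat Q_s\Big|\le\frac{C\ell\eta}\rho\big(\kappa|O_t|+k\theta\big)N_t^2\le\frac CAN_t^2 .
\end{equation}
For reactive delays, the first inequality is part (b) of the lemma. For predictable delays, fix $t$ and use part (a) with the $\cF_s$-measurable weights $\ind(s\text{ is tracked in this epoch},\ s+d_s\ge t)$. Then bound the means by \eqref{eq:means} and use $\sqrt{k|O_t|}\le|O_t|/\theta+k\theta$. The second inequality follows from $|O_t|\le2\bar\sigma$ and \eqref{eq:small}.

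By Gaussian tail bounds, it is also likely that every tracked $s<t_*$ satisfies
\begin{equation}\label{eq:gauss}
Y_s\le7,\qquad\|z_s\|\le C\sqrt{k\ell},\qquad|\ip{z_s}{u_s(\tilde\mu_s,1)}|\le C\rho\sqrt\ell .
\end{equation}
We have used at most $8T$ likely events for each of at most $T$ epochs. All of them hold with probability at least $1-8T^2e^{-10\ell}\ge1-\delta$. The rest of the proof is deterministic on this event.

\paragraph{Part 3 (Every round is regular).}
By \eqref{eq:noise} and \eqref{eq:pending}, for $t\le t_*$ and $\gamma=C/A$,
\begin{equation}\label{eq:close}
|J_t-\bar J_t|,\quad|\tilde J_t-\bar J_t|,\quad|W_t-N_t^2|\ \le\ \gamma N_t^2 .
\end{equation}
By Fact~\ref{fact:perturb}, both $P_t$ and $\tilde P_t$ lie between $(1\pm2\gamma)\bar P_t$. Both $\mu_t$ and $\tilde\mu_t$ are within $4\gamma n_t$ of $\bar\mu_t$ in the $\bar P_t$-norm. Therefore $N_t(\mu_t,1)$, $N_t(\tilde\mu_t,1)$ and $W_t(\mu_t)^{1/2}$ all lie in $(1\pm C\gamma)n_t$.

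Take $A$ large. If the test does not fire in round $t$, then $W_t(\mu_t)^{1/2}\le4\rho$, so $t$ is regular. Hence $t_*=t_1$. If the test fires in round $t_1$, then $n_{t_1}\ge3\rho$.

\paragraph{Part 4 (Regret of the epoch).}
From now on, sums run over $s\in E_{t_1}$. Let $y=\bar\mu_{t_1}$, $n=n_{t_1}$ and $x\in\cK$. Apply Lemma~\ref{lem:surrogate}(b) in round $s$ with $v_s=\lambda(y-\mu_s)$. By \eqref{eq:whiten} and \eqref{eq:overshoot}, $\|v_s\|_{P_s}\le54/\sqrt{A\ell}$. So the exponential terms sum to at most $1$ when $A$ is large.

We have $g_s+H_sv_s=\nabla q_s(y)$, and optimality of $y$ gives $\eta\sum\nabla q_s(y)=-\rho^2y$. Thus
\begin{align*}
\eta\sum\ip{g_s+H_sv_s}{x-\mu_s}
&=-\rho^2\ip y{x-y}+\eta\sum q_s(y)+\tfrac{\eta\lambda}2\sum\|y-\mu_s\|_{H_s}^2\\
&=-\rho^2\ip yx+\min\bar J_{t_1}+\tfrac12(n^2-\rho^2)\\
&\ge\min\bar J_{t_1}+\tfrac12(n-\rho)^2-\rho^2,
\end{align*}
where the last step uses $\rho\|y\|\le n$ and $\|x\|\le1$.

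By \eqref{eq:close}, $\min\bar J_{t_1}\ge\min\tilde J_{t_1}-36\gamma\rho^2$. Completing the square in each round and telescoping,
\[
\min\tilde J_{t_1}=\sum\Big(\eta\hat q_s(\tilde\mu_s)-\tfrac{\eta^2}2\|\nabla\hat q_s(\tilde\mu_s)\|^2_{\tilde P_{s+1}^{-1}}\Big).
\]
Combining these facts,
\begin{equation}\label{eq:epoch}
\eta\sum\big(Y_s-\phi_s(x)\big)\le\rho^2-\tfrac12(n-\rho)^2+\eta+36\gamma\rho^2+S_1+S_2+S_3+S_4,
\end{equation}
with the following four terms.

\begin{enumerate}[leftmargin=0.6cm]
\item \emph{Noise.} $S_1=\eta\sum(\hat m_s-m_s)(y,1)\le C\rho^2/A$ by \eqref{eq:noise} and \eqref{eq:overshoot}.

\item \emph{Stability.} $S_2=\frac{\eta^2}2\sum\|\nabla\hat q_s(\tilde\mu_s)\|^2_{\tilde P_{s+1}^{-1}}$. We have $\tilde P_{s+1}\succeq\frac12\bar P_s\succeq\frac14P_s$. With $u=u_s(\tilde\mu_s,1)$,
\[
P_s^{-1/2}\nabla\hat q_s(\tilde\mu_s)=Y_s\big(z_s+\lambda\ip{z_s}uz_s-\lambda u\big),
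\]
which has norm at most $C\sqrt{k\ell}$ by \eqref{eq:gauss}. So $S_2\le C\eta^2kT\ell\le C\ell\theta^2\le C\rho^2/A$.

\item \emph{Drift.} $S_3=-\eta\sum q_s(\tilde\mu_s)$. The difference $\tilde J_s-J_s$ is bounded by the first inequality in \eqref{eq:pending}. Fact~\ref{fact:perturb} then gives
\[
\|\tilde\mu_s-\mu_s\|_{P_s}\le C\ell\eta(\kappa\sigma_s+k\theta).
\]
Since $H_s\succeq0$ and $\|g_s\|_{P_s^{-1}}\le\sqrt2/\rho$, we obtain from \eqref{eq:small} that
\[
S_3\le\frac{C\ell\eta^2}\rho(\kappa D+k\theta T)\le\frac{C\ell\theta^3}\rho\le\frac{C\rho^2}A.
\]

\item \emph{Smoothing.} $S_4=2\eta\sum\tr(P_s^{-1}H_s)$. If $\theta=\sqrt k\,T/U$, Lemma~\ref{lem:surrogate}(a) gives $S_4\le C\eta T\sqrt k/\rho=C\theta^3/\rho\le C\rho^2/A$. Otherwise $\theta=k$. Use $0\preceq\bar P_{s+1}-\bar P_s=\eta\lambda H_s\preceq\bar P_s$, the inequality $\xi\le2\ln(1+\xi)$ on $[0,1]$, and \eqref{eq:growth}:
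\[
S_4\le\frac8\lambda\ln\frac{\det\bar P_{t_1}}{\det\bar P_{t_0}}\le\frac{Ck\ell}\lambda=\frac{C\rho^2}{\sqrt A}.
\]
\end{enumerate}

For large $A$, the right side of \eqref{eq:epoch} is therefore at most $2\rho^2-\frac12(n-\rho)^2$.

\paragraph{Part 5 (Summing over epochs).}
An epoch ended by the test has $n\ge3\rho$, so its contribution is nonpositive for every $x\in\cK$. The last epoch contributes at most $2\rho^2/\eta=2A^2\ell^3U$. By Lemma~\ref{lem:ext}, a tracked round has $f_s(x_s)-f_s(x)\le\frac4r(Y_s-\phi_s(x))$. An untracked round has $\sigma_t\ge\bar\sigma$, so by \eqref{eq:admissible} there are at most $D/\bar\sigma\le U$ of them, each with regret at most $1$. In total, $R_T\le8A^2\ell^3U/r+U$. \qed

\subsection{Proof of Corollary~\ref{cor:anytime}}

Run in stages, starting from budgets $(T_1,D_1)=(1,1)$. Stage $i$ ends at the start of the first round $t$ with $t>T_i$ or $\sum_{s\le t}\sigma_s>D_i$. Double each violated budget until it holds, and begin the next stage. In stage $i$, run a fresh copy of Algorithm~\ref{alg:main} with budgets $(T_i,D_i)$ and confidence $\delta/(2i^2)$. If its value of $U$ exceeds $T_i$, predict $0$ instead.

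The preceding proof applies to each stage conditionally on its start. Since $\dtot\le T^2$, there are $O(\ln(eT))$ stages. Each has $T_i\le2T$ and $D_i\le2\dtot+1$. Both rates in \eqref{eq:rates} are monotone and satisfy $U(2T,2\dtot+1)\le CU(T,\dtot)$. A union bound and a sum over the stages finish the proof. \qed

\section{Lower Bounds: Proofs}\label{app:lower}

\subsection{The Hard Losses}

Let $1\le n\le k'$ and $\epsilon=1/\sqrt{2n}$. Draw $g_1,\dots,g_n$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and put
\[
y_j=\epsilon\sum_{i<j}g_i,\qquad v_j=\epsilon\sum_{i>j}g_i,\qquad x^*=\epsilon\sum_{i\le n}g_i=y_j+\epsilon g_j+v_j .
\]
Let $\psi_j(u)=\max\{\ip wu:\|w\|\le1,\ \ip w{v_j}\le\epsilon/2\}$. Writing $u=x-y_j$, define
\begin{align*}
h_j(x)&=\max\big\{-\tfrac12\ip{g_j}u,\ \psi_j(u)-2\epsilon\big\},\\
h_j^\circ(x)&=\max\big\{-\tfrac12\ip{g_j}u,\ \|u\|-2\epsilon\big\},\\
\href_j(x)&=\max\big\{0,\ \|u\|-2\epsilon\big\}.
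\end{align*}
The function $h_j$ is convex and $1$-Lipschitz. The function $h_j^\circ$ depends only on $g_1,\dots,g_j$, and $\href_j$ only on $g_1,\dots,g_{j-1}$. Let $\bar u=u\,\ind(\|u\|\le4\epsilon)$, and let $\mathcal G$ be the event that $|\ip{g_j}{v_j}|\le\epsilon/2$ for all $j$.

\begin{lemma}\label{lem:hard}
\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\ip u{v_j}\le\frac\epsilon2\|u\|$, then $h_j(x)=h_j^\circ(x)$.
\item $|h_j^\circ(x)-\href_j(x)|\le\frac12|\ip{g_j}{\bar u}|$ and $h_j^\circ(x)\ge-\frac12\ip{g_j}{\bar u}$. Replacing $g_j$ by a unit vector $g'$ changes $h_j^\circ(x)$ by at most $\frac12|\ip{g_j-g'}{\bar u}|$.
\item On $\mathcal G$, we have $x^*\in\B$, $h_j(x^*)\le-\epsilon/4$, and $|h_j|\le3$ on $\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), either $u=0$ or $w=u/\|u\|$ is feasible, so $\psi_j(u)=\|u\|$.

For (b), if $\|u\|>4\epsilon$, then $\|u\|-2\epsilon>\|u\|/2$, so the second entry attains every maximum involved. Otherwise $\bar u=u$, and a maximum is $1$-Lipschitz in its first entry.

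For (c), $\|x^*\|^2=n\epsilon^2+2\epsilon\sum_j\ip{g_j}{v_j}\le2n\epsilon^2=1$. At $x^*$ we have $u=\epsilon g_j+v_j$. So $\psi_j(u)\le\frac32\epsilon$ and $\ip{g_j}u\in[\frac12\epsilon,\frac32\epsilon]$. Hence $-1\le h_j(x^*)\le-\epsilon/4$, and the last claim follows from the Lipschitz property.
\end{proof}

The game consists of $n$ phases of $\tau$ rounds, with $n\tau\le T$. Any remaining rounds have zero loss and zero delay. In phase $j$ the losses are
\begin{equation}\label{eq:hardloss}
f_t=\tfrac12+a\,h_j+\xi_t,
\end{equation}
where $0<a\le\frac1{12}$ and the scalars $\xi_t$ are i.i.d. These losses take values in $[0,1]$ when $\mathcal G$ holds and all $|\xi_t|\le\frac14$. If this fails, or if the delay budget would be exceeded, the adversary \emph{aborts} before the game and uses zero losses and delays.

By Hoeffding's inequality and $n\le k'\le k/(C_0L)$, every fixed unit vector $w$ satisfies
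\begin{equation}\label{eq:hoeffding}
\PP\big(|\ip w{v_j}|>\tfrac\epsilon2\big)\le2e^{-C_0L/8},\qquad \PP\Big(|\ip w{g_j}|>\frac1{16\sqrt{k'}}\Big)\le2e^{-C_0L/512}.
\end{equation}
Call an event \emph{negligible} if its probability is at most $C(T+k)e^{-cC_0L}$, with $c,C$ independent of $C_0$. For example, $\mathcal G^c$ is negligible. The cumulative loss differences below are always $O(T\sqrt k)$ in absolute value. So negligible events change their expectations by an arbitrarily small constant once $C_0$ is large.

Each proof compares the real game with an idealized game that never aborts and uses the same random variables, including the player's. We extend the player's strategy arbitrarily to observations that cannot occur in the real game.

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose
\[
n=\min\{k',\lfloor(T/V)^2\rfloor\},\qquad\tau=\Big\lfloor\frac V{2\sqrt n}\Big\rfloor,\qquad a=\frac1{12},\qquad\Delta=\frac{a\epsilon}{8\sqrt{k'}}.
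\]
Then $n\ge1$, $n\tau\le T$ and $\sqrt n\,\tau\ge V/4$. Let $\xi_t$ be uniform on $[-\frac14,\frac14]$. In phase $j$, set $d_t(x)=j\tau-t$ if both
\begin{equation}\label{eq:late}
|\xi_t|>\tfrac14-2\Delta\qquad\text{and}\qquad\big|f_t(x)-\tfrac12-a\href_j(x)\big|>\tfrac14-\Delta,
\end{equation}
and $d_t(x)=0$ otherwise. This adversary is scripted.

\paragraph{Part 1 (The budget).}
The first condition in \eqref{eq:late} does not involve $x$ and has probability $8\Delta$. Put $m=\tau\sqrt{n/k'}$, so that $m\ge C_0L/4$. The number of rounds meeting the first condition is binomial with mean $8\Delta n\tau\le m/16$. It exceeds $m$ with probability at most $(e/16)^m$, which is negligible. Otherwise,
\[
\sum_t\max_xd_t(x)\le m\tau\le\frac{V^2}{4\sqrt{nk'}}\le D.
\]
If $n=k'$, the last step uses $V^2\le k'D$. If not, it uses $\sqrt n\ge T/(\sqrt2V)$ and $V^3\le\sqrt{k'}\,TD$.

\paragraph{Part 2 (The idealized game).}
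In \eqref{eq:hardloss} and \eqref{eq:late}, replace $h_j$ by the function $h_j^\dagger$ obtained by clipping $h_j^\circ$ pointwise to the interval $[\href_j-\Delta/a,\ \href_j+\Delta/a]$. Phase $j$ of this game does not involve $g_{j+1},\dots,g_n$.

Condition on all the directions, the past, and $x_t$. The residual $f_t(x_t)-\frac12-a\href_j(x_t)$ equals $\xi_t$ plus a shift of size at most $\Delta$. So it is uniform on an interval of length $\frac12$ that contains $I=[-\frac14+\Delta,\frac14-\Delta]$, and the second condition in \eqref{eq:late} implies the first. Thus, before the last round of the phase, the player sees nothing with probability $4\Delta$. Otherwise it sees $\frac12+a\href_j(x_t)$ plus a uniform point of $I$.

This law does not depend on $g_j,\dots,g_n$. By induction over the rounds, $(x_t,y_j)$ is independent of $(g_j,\dots,g_n)$ for every $t$ in phase $j$.

\paragraph{Part 3 (The real game).}
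By Part 2 and \eqref{eq:hoeffding}, outside a negligible event every round of the idealized game satisfies
\[
\ip u{v_j}\le\tfrac\epsilon2\|u\|\qquad\text{and}\qquad\tfrac12|\ip{g_j}{\bar u}|\le\frac\epsilon{8\sqrt{k'}}=\frac\Delta a,\qquad\text{where }u=x_t-y_j .
\]
Lemma~\ref{lem:hard}(a,b) then gives $h_j(x_t)=h_j^\circ(x_t)=h_j^\dagger(x_t)\ge-\epsilon/8$. If in addition the adversary does not abort, the two games have the same actions, values and delays, by induction over the rounds. By Lemma~\ref{lem:hard}(c), on this event
\[
R_T\ge\sum_t\big(f_t(x_t)-f_t(x^*)\big)\ge\frac{a\epsilon n\tau}8\ge\frac V{600}.
\]
The complementary event is negligible and $V\ge1$, so $\E R_T\ge cV$. \qed

\subsection{Proof of Theorem~\ref{thm:oblivious}}

\paragraph{Part (a).}
Suppose first that $k'=0$. The losses $f_t(x)=(1+\varepsilon_tx_1)/2$, with independent uniform signs $\varepsilon_t$ and $x_1$ the first coordinate of $x$, give $\E R_T=\frac12\E|\sum_t\varepsilon_t|\ge c\sqrt T$. This suffices because $U_0\le(C_0L)^{3/2}\sqrt T$.

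Now let $k'\ge1$. Use \eqref{eq:hardloss} without delays, with $\xi_t\sim\mathcal N(0,\nu^2)$ and
\[
\nu=(C_0L)^{-1/2},\quad n=\min\{k',\lceil\sqrt T/k\rceil\},\quad\tau=\lfloor T/n\rfloor,\quad a=\min\Big\{\frac1{12},\frac{\nu k}{64\epsilon\sqrt\tau}\Big\}.
\]
Aborting is negligible. In the idealized game, replace $h_j$ by $h_j^\circ$. There, $(x_t,y_j)$ is independent of $v_j$ throughout phase $j$. By \eqref{eq:hoeffding} and Lemma~\ref{lem:hard}(a), the two games coincide outside a negligible event.

Consider phase $j$ of the idealized game. Condition on the player's random bits and on all earlier phases, and write $g=g_j$. Let $\Pi$ be the transcript of the phase and $\PP_g$ its law given $g$. Let $g^{(i)}$ be $g$ with coordinate $i$ negated. By Lemma~\ref{lem:hard}(b), this negation shifts the mean of an observation by at most $a|\bar u_i|/\sqrt k$. The chain rule and $\|\bar u\|\le4\epsilon$ give
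\[
\sum_{i=1}^k\mathrm{KL}(\PP_g\,\|\,\PP_{g^{(i)}})\le\frac{8a^2\epsilon^2\tau}{\nu^2k}\le\frac k{512}.
\]
Let $\varsigma_i$ be the sign of coordinate $i$ of $g$. By Pinsker's inequality, independence of the signs, and convexity of $\mathrm{KL}$,
\[
\tfrac12\E\big[\E[\varsigma_i\mid\Pi]^2\big]\le I(\varsigma_i;\Pi)\le I(\varsigma_i;\Pi\mid\varsigma_{-i})\le\E\,\mathrm{KL}(\PP_g\,\|\,\PP_{g^{(i)}}).
\]
Hence $\E\|\E[g\mid\Pi]\|^2\le1/256$. Each action of the phase is a function of $\Pi$, so Lemma~\ref{lem:hard}(b) yields
\[
\E h_j^\circ(x_t)\ge-\tfrac12\cdot4\epsilon\cdot\tfrac1{16}=-\epsilon/8 .
\]
By Lemma~\ref{lem:hard}(c), up to the contribution of negligible events, the expected regret is at least
\[
\frac{a\epsilon n\tau}8\ge c\min\Big\{\frac T{\sqrt n},\ \nu k\sqrt{nT}\Big\}.
\]
This minimum is at least $1$, so that contribution can be absorbed. By the choice of $n$ and $k'\ge k/(2C_0L)$, the minimum is also at least $cL^{-1}\min\{T,U_0\}$.

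\paragraph{Part (b).}
Let $\tau=\min\{T,\lceil\sqrt D\rceil\}$ and draw one uniform sign $\varepsilon$. Use the loss $(1+\varepsilon x_1)/2$ in the first $\tau$ rounds and zero afterwards. Reveal the first $\tau$ values at the end of round $\tau$. The total delay is $\tau(\tau-1)/2\le D$. The first $\tau$ actions are independent of $\varepsilon$, so $\E R_T=\tau/2$. \qed

\begin{remark}[Differentiability]
The lower bounds also hold for differentiable losses, as assumed by \citet{rar}. Average each $h_j$ over a ball of radius $e^{-CL}$. This changes it by at most $e^{-CL}$ everywhere. Because of the noise $\xi_t$, the law of the transcript changes by an arbitrarily small power of $1/(ekT)$ in total variation when $C$ is large.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:minimax}}

The upper bounds follow from Theorem~\ref{thm:upper} with $\delta=1/T$ and from $R_T\le T$. Theorem~\ref{thm:oblivious} gives the lower bound for predictable delays, and the term $U_0$ for reactive delays. It remains to account for
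\[
V_*=\min\{T,\;k^{1/6}(TD)^{1/3},\;\sqrt{kD}\}.
\]
If $k'=0$, then $V_*\le\sqrt{C_0L}\min\{T,\sqrt D\}$, and Theorem~\ref{thm:oblivious}(b) applies. Otherwise $V_*\le\sqrt{2C_0L}\,V$. If $V\ge C_0L\sqrt{k'}$, use Theorem~\ref{thm:lower}. If not, then $V\le\sqrt{C_0L}\min\{T,\sqrt k\}$. In that case $V_*\le CL\min\{T,U_0\}$, and Theorem~\ref{thm:oblivious}(a) applies. \qed

\end{document}
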